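# Gaussian limits and information bounds for specification testing against irregular alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a regression on $p$ random regressors with known positive continuous density and a known smooth error density. The regression function lies in a Hölder ball of smoothness $s\le p/2$. When $s\le p/4$, the usual white noise model misrepresents what tests can achieve. We show that a correct Gaussian limit has $r=\lfloor p/(2s)\rfloor$ components, which carry the regression function and the powers $2,\dots,r$ of its local fluctuations. Each power function in either model is uniformly approximated by one in the other, using an arbitrarily small proportion of additional observations. The error density matters exactly through its Bhattacharyya information matrix of order $r$. The efficiency bound for smooth integral measures of misspecification is accordingly a Bhattacharyya bound, whose order increases at $s=p/4,p/6,p/8,\dots$. Finally, every power function available under normality can be reproduced when the error law is unknown, provided that it has $2r$ normal moments and a bounded moment of order $3r$. The number $2r$ cannot be lowered.

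*Keywords:* Minimax approach, Specification testing, Comparison of experiments, Bhattacharyya bounds.

*JEL classification:* Primary C52; Secondary C14, C44.

## 1 Introduction

Many consistent tests of a regression specification are available, including those of Bierens (1982), Härdle and Mammen (1993) and Zheng (1996). Their minimax theory was modelled on Ingster's (1993) theory for Gaussian white noise. Guerre and Lavergne (2000) showed that the white noise rate $n^{-2s/(p+4s)}$ is also the regression rate when the alternatives have smoothness $s>p/4$. They found that the analogy breaks down for *irregular* alternatives. If the error variance is known, the mean squared residual detects departures of size $n^{-1/4}$, which no test can do in white noise when $s<p/4$.

This leaves the irregular case without a benchmark, although it is a common case: it includes Lipschitz alternatives as soon as there are four regressors. One would like to know whether the residual variance is the only extra source of power, whether some other Gaussian model is the right one, and what replaces the Fisher information of the errors.

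This paper answers these questions for all hypotheses on the regression function at once. We take the design density as known. We also take the error density as known and smooth, except in the last result. Let

$$r=\lfloor p/(2s)\rfloor ,\qquad 0<s\le p/2 . \tag{1.1}$$

Thus $r=1$ for regular alternatives, $r=2$ for $p/6<s\le p/4$, $r=3$ for $p/8<s\le p/6$, and so on. We compare models through their sets of power functions, allowing a factor $1+\epsilon$ in the sample size, and obtain four results.

1. The regression model has the same power functions as an $r$-dimensional white noise model, whose precision is the $r\times r$ Bhattacharyya matrix of the errors.
2. The efficiency bound for tests on a smooth integral functional, such as the squared distance to a given specification, is the Bhattacharyya bound of order $r$. It reduces to the Cramér–Rao bound when $s>p/4$.
3. One error density is at least as good as another for all testing problems if and only if its Bhattacharyya matrix is at least as large. None of the $r$ components of the limit can be dropped.
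4. Subject to a moment bound, normality can be replaced without loss by $2r$ conditional moment restrictions, and not by $2r-1$.

Existing Gaussian approximations, such as those of Brown and Low (1996), Grama and Nussbaum (2002) and Reiß (2008), hold in Le Cam's sense. That notion is stronger than ours, but these results need $s>p/2$. To our knowledge, no Gaussian limit was available for irregular alternatives. Our tests are obtained by duality, so we prove their existence and do not give an algorithm.

Section 2 sets out the framework. Section 3 states the results and relates them to earlier work. Section 4 contains the proofs, and an appendix collects three auxiliary lemmas.

## 2 Framework and assumptions

We observe $n$ independent copies of $(X,Y)$, where

$$Y=m(X)+\varepsilon,\qquad E[\varepsilon|X]=0 .$$

Let $s_-=\lceil s\rceil-1$. The parameter set $\mathcal C=C_p(L,s)$ consists of the functions on $[0,1]^p$ whose derivatives of orders $0,\dots,s_-$ are bounded by $L$, and whose derivatives of order $s_-$ are Hölder with exponent $s-s_-$ and constant $L$. Throughout, $s\le p/2$ and $r$ is given by (1.1).

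**Assumption D** *The law $P$ of $X$ has a known, continuous and positive density $f$ on $[0,1]^p$.*

If $\varepsilon$ has conditional density $g(\cdot|x)$, define the scores and the information matrix of Bhattacharyya (1946) by

$$S_k(y|x)=(-1)^k\frac{g^{(k)}(y|x)}{g(y|x)},\qquad J_g(x)=\Big(E[S_k(\varepsilon|X)S_l(\varepsilon|X)\,|\,X=x]\Big)_{1\le k,l\le r}.$$

The first diagonal entry of $J_g$ is the Fisher information.

**Assumption E** *i. The density $g(\cdot|x)$ is known, positive and infinitely differentiable, with mean zero and variance bounded in $x$.*

*ii. For each $k\ge1$, the sixth moments given $X=x$ of $g^{(k)}(\varepsilon-t|x)/g(\varepsilon|x)$ and of $g(\varepsilon|x)/g(\varepsilon-t|x)$ are bounded uniformly in $x$ and $|t|\le 1$.*

*iii. $J_g(\cdot)$ is continuous.*

This covers normal errors, logistic errors and Student errors with finite variance, multiplied by any continuous positive scale $\sigma(x)$. The matrix $J_g(x)$ is positive definite, since the Fourier transform shows that the derivatives of a density are linearly independent. For $\mathcal N(0,\sigma^2(x))$ errors, with $H_k$ the Hermite polynomials,

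$$S_k(y|x)=\sigma^{-k}(x)H_k\big(y/\sigma(x)\big),\qquad J_g(x)=\mathrm{diag}\big(k!\,\sigma^{-2k}(x)\big). \tag{2.1}$$

We write $\mathcal R(g)=(\mathcal R_n(g))_n$ for the sequence of regression experiments. A test is a statistic with values in $[0,1]$.

**Definition** *Let $\mathcal A$ and $\mathcal B$ be sequences of experiments, $\mathcal F\subset\mathcal C$ and $\lambda>0$. Then $\mathcal A$ dominates $\mathcal B$ on $\mathcal F$ at cost $\lambda$ if, for every $\epsilon\in(0,1)$,*

$$\sup_{t\text{ test in }\mathcal B_n}\ \inf_{t'\text{ test in }\mathcal A_N}\ \sup_{m\in\mathcal F}\ |E_mt-E_mt'|\to0$$

*as $n\to\infty$, uniformly in $(1+\epsilon)\lambda n\le N\le2\lambda n$. By default $\mathcal F=\mathcal C$ and $\lambda=1$. Two sequences that dominate each other are equivalent for testing.*

Domination is transitive, and costs multiply. To see what it means for minimax testing, let $\beta(\mathcal A_n)$ be the smallest maximal type-II error over $H_1$ among tests of level $\alpha\in(0,1)$ on $H_0$. If $\mathcal A$ dominates $\mathcal B$, then for $N$ as above

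$$\beta(\mathcal A_N)\le\beta(\mathcal B_n)+o(1)\quad\text{uniformly in }H_0,H_1\subset\mathcal C. \tag{2.2}$$

Indeed, $t'$ has level $\alpha+o(1)$, and multiplying it by a factor $1-o(1)$ restores the level. The null hypothesis in (2.2) can be parametric, semiparametric or a shape restriction, and the alternatives can be separated from it in any distance.

## 3 The power of tests against irregular alternatives

### 3.1 The Gaussian limit

Let $K=K_n\to\infty$ be integers with $K_n^p\le\sqrt n$. Divide $[0,1]^p$ into $K^p$ equal cubes, and let $m_K$ be the step function equal on each cube to the $P$-average of $m$. Put

$$\Psi_m=\Big(m,\ \frac{(m-m_K)^2}{2!},\ \dots,\ \frac{(m-m_K)^r}{r!}\Big)^{\!\top}.$$

For a continuous positive semidefinite $r\times r$ matrix function $J$, the experiment $\mathcal W_n(J)$ consists in observing

$$dZ(x)=J^{1/2}(x)\Psi_m(x)\,dx+\frac{dW(x)}{\sqrt{nf(x)}},\qquad x\in[0,1]^p, \tag{3.1}$$

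where $W$ is made of $r$ independent Brownian sheets. We call $J$ the information matrix of $\mathcal W(J)$, and $J_g$ that of $\mathcal R(g)$.

**Theorem 1** *Under Assumptions D and E, $\mathcal R(g)$ and $\mathcal W(J_g)$ are equivalent for testing.*

When $s>p/4$, (3.1) is the usual white noise model. For standard normal errors and $p/6<s\le p/4$, one also observes $(m-m_K)^2/\sqrt2$ in independent white noise. This second component accounts for the rate $n^{-1/4}$ of Guerre and Lavergne (2000), and the theorem shows that nothing else is missing in that range. A third component enters at $s=p/6$, a fourth at $s=p/8$, and so on.

### 3.2 Efficiency bounds for measures of misspecification

Consider a functional

$$T(m)=\int\psi(x,m(x))\,dP(x),$$

where $\psi$ and all its derivatives $\psi^{(k)}$ in the second argument are jointly continuous. Define

$$d_m(x)=\big(\psi^{(k)}(x,m(x))\big)_{1\le k\le r},\qquad V_J(m)=\int d_m^\top J^{-1}d_m\,dP .$$

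For $V>0$, let $\mathcal T_n(V)$ consist of one observation from $\mathcal N(T(m),V/n)$. Its one-sided tests have power functions

$$m\mapsto\Phi\big(\sqrt{n/V}\,(T(m)-\Delta)\big),\qquad\Delta\in\mathbb R. \tag{3.2}$$

**Theorem 2** *Under Assumption D, let $\mathcal A$ be $\mathcal R(g)$ with $g$ satisfying Assumption E and $J=J_g$, or $\mathcal W(J)$ with $J$ positive definite.*

*i. If $V\ge\sup_{m\in\mathcal F}V_J(m)$, then $\mathcal A$ dominates $\mathcal T(V)$ on $\mathcal F$.*

*ii. Let $m_*\in C_p(L',s)$ with $L'<L$, and $\mathcal F_n=\{m\in\mathcal C:\|m-m_*\|_\infty\le n^{-s/p}\}$. Suppose that, for every $\epsilon\in(0,1)$, tests in $\mathcal A_{\lceil(1+\epsilon)n\rceil}$ reproduce the power functions (3.2) up to $o(1)$, uniformly in $\Delta$ and $m\in\mathcal F_n$. Then $V\ge V_J(m_*)$.*

Part ii applies in particular if some estimator satisfies $\sqrt n(\widehat T-T(m))\to\mathcal N(0,V)$ uniformly on $\mathcal F_n$.

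Take $T(m)=E(m(X)-\mu(X))^2$ for a given specification $\mu\in C_p(L',s)$, with standard normal errors. The bound is $4T(m)$ if $s>p/4$ and $4T(m)+2$ if $s\le p/4$. In the irregular case, the residual statistic $n^{-1}\sum_i(Y_i-\mu(X_i))^2-1$ is therefore efficient at $m_*=\mu$.

Even linear functionals are affected. For standard logistic errors with c.d.f. $F$, the variable $w=2F(\varepsilon)-1$ is uniform on $[-1,1]$, and $S_1=w$, $S_2=(3w^2-1)/2$, $S_3=3w^3-2w$. Hence

$$J_{11}=\tfrac13,\quad J_{22}=\tfrac15,\quad J_{33}=\tfrac{23}{105},\quad J_{13}=-\tfrac1{15},\quad J_{12}=J_{23}=0. \tag{3.3}$$

The bound for $Em(X)$ has the Cramér–Rao value $3$ when $s>p/6$, and the value $115/36$ when $p/8<s\le p/6$.

### 3.3 Comparison of error distributions

**Theorem 3** *Under Assumption D, let each of $\mathcal A$ and $\mathcal B$ be a regression satisfying Assumption E or a model (3.1), with information matrices $J_{\mathcal A}$ and $J_{\mathcal B}$. Let $J_{\mathcal B}$ be positive definite. Then $\mathcal A$ dominates $\mathcal B$ at cost $\lambda$ if and only if $\lambda J_{\mathcal A}(x)-J_{\mathcal B}(x)$ is positive semidefinite for every $x$.*

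Two such regressions are thus equivalent for testing exactly when their Bhattacharyya matrices of order $r$ coincide. The least cost at which one replaces the other is the largest eigenvalue of $J_{\mathcal A}^{-1}(x)J_{\mathcal B}(x)$, maximized over $x$.

Deleting a component of (3.1) makes its information matrix singular, and no constant multiple of the sample size then makes up for the loss. So the order $r$ is sharp for every $s$, including the transition points $p/4,p/6,\dots$

As an example, logistic and $\mathcal N(0,3)$ errors have the same Fisher information, so they are equivalent for $s>p/4$. By (2.1) and (3.3), when $p/6<s\le p/4$ the normal model dominates the logistic one, while the converse costs $10/9$. When $s\le p/6$, neither dominates the other at cost one.

### 3.4 The case of an unknown error distribution

Let $\sigma(\cdot)$ be known, continuous and positive, and let $M_0$ exceed the absolute moment of order $3r$ of $\mathcal N(0,1)$. Let $\mathcal E_k$ be the set of conditional error laws under which $\varepsilon/\sigma(X)$ has, given $X$, the first $k$ moments of $\mathcal N(0,1)$ and an absolute moment of order $3r$ at most $M_0$. These laws can be discrete and can vary arbitrarily with $x$.

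In the experiment $\mathcal R(\mathcal E_k)$ the error law is unknown. The test $t'$ in the definition of domination cannot depend on it, and the last supremum extends over $\mathcal E_k$.

**Theorem 4** *Under Assumption D, let $\mathcal B$ be the regression with $\mathcal N(0,\sigma^2(x))$ errors.*

*i. $\mathcal R(\mathcal E_{2r})$ dominates $\mathcal B$ at cost one.*

*ii. $\mathcal R(\mathcal E_{2r-1})$ does not.*

*iii. $\mathcal R(\mathcal E_{r})$ dominates $\mathcal B$ at some finite cost.*

For $p/6<s\le p/4$, knowledge of the conditional variance therefore reproduces every normal-theory test up to a constant factor in the sample size. Four normal moments reproduce it with no first-order loss.

### 3.5 Relations to other results

Le Cam equivalence with white noise was extended to random designs by Brown, Cai, Low and Zhang (2002), to unknown variances by Carter (2007), and to additive models by Jirak, Meister and Rohde (2026). Univariate counterexamples are due to Efromovich and Samarov (1996) below smoothness $1/4$, and to Brown and Zhang (1998) at $1/2$. Particular testing problems have been solved directly, see Horowitz and Spokoiny (2001), Ingster and Sapatinas (2009) and, for binary responses of any smoothness, Aronow and Lopatto (2026a). For integral functionals of a density, Birgé and Massart (1995) showed that the $\sqrt n$ rate is lost below smoothness $1/4$. In Theorem 2 the rate survives and the constant changes.

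Several of our tools are borrowed. The duality between power functions and Bayes risks is classical, see Torgersen (1991). Localization by a preliminary estimator follows Nussbaum (1996). The lower bound combines Ingster's (1993) perturbations with priors having prescribed moments, as in Lepski, Nemirovski and Spokoiny (1999).

We exchange observations gradually, by Lindeberg's method. Similar exchanges appear in Polyanskiy and Wu (2017) and in Krzakala, Xu and Zdeborová (2016), and the Gaussian gain formula below is akin to that of Guo, Shamai and Verdú (2005). Adding a weak Gaussian side observation is a familiar device, see Barbier and Macris (2019). In the channel universality results of Krzakala, Xu and Zdeborová (2016) and Kunisky (2024), the noise enters through its Fisher information only. The main new step here is Proposition 5, which shows that smoothness makes all scores beyond order $r$ redundant.

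### 3.6 Directions for future research

An unknown design calls for a separate theory, as the work of Aronow and Lopatto (2026b) on variance estimation indicates. We do not know when the factor $1+\epsilon$ can be removed. It would also be useful to have explicit versions of the tests in Theorems 2 and 4.

## 4 Proofs

### 4.1 Proof of Theorem 1

#### Notation

Since $r+1>p/(2s)$, we can fix $\nu>0$ such that

$$2\nu<\frac{\min(s,1)}{8p},\qquad(1-4\nu)(r+1)\frac sp>\frac12. \tag{4.1}$$

Put $\rho=n^{-2\nu}$ and $q=r+\lceil1/\nu\rceil$.

A *prior* is a finitely supported law of a pair $(\omega,u)$, where $u=\pm1$ is a label and $\omega$ is the parameter. Here $\omega=m$, except in Theorem 4, where $\omega$ also includes the error law. Given $\omega$, the data $\mathcal D$ are independent of $u$. We write $E_{\mathcal D}$ and $\mathrm{Cov}$ for posterior moments, and $\hat u=E_{\mathcal D}u$. The *value* of an experiment is

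$$v=E|\hat u|=\max_tE[u(2t-1)],$$

the maximum being over tests. By Lemma 1, domination follows from a comparison of values that is uniform over priors.

A prior is *local* if, for a fixed centre $m_0\in\mathcal C$, the function $\delta=m-m_0$ always satisfies $\|\delta\|_\infty\le\rho$. Priors are local up to and including Proposition 7. Define

$$c_k(x)=\mathrm{Cov}\big(u,\delta^k(x)\big)/k!,\qquad c=(c_1,\dots,c_r)^\top .$$

For a data-dependent function $h$, let $\|h\|_*^2=E\int|h|^2dP$. Put

$$e_n=\|c\|_*+n^{-1/2},$$

and call $h$ *negligible* if $\|h\|_*=o(e_n)$.

Data come from *sources* that run in continuous time and are independent given $\omega$. A sampling source delivers regression observations at the times of a unit Poisson process. A Gaussian source with drift $\theta(m)$ in a Hilbert space delivers, over a time $t$, the observation $t\theta(m)+\sqrt t\,W$, where $W$ is an isonormal process. Thus $\mathcal W_N(J)$ is the source with drift $J^{1/2}\Psi_m\in L_2(P;\mathbb R^r)$, run for a time $N$. We only use $N$ of the order of $n$.

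The *auxiliary source* $\mathcal Z$ is Gaussian with drift $\delta\in L_2(P)$. The data are *augmented* if they include $\mathcal Z$ run for a time $n^{1-\nu}$.

Fix $\eta\in(0,1)$ and let $G(y)=(y^2+\eta^2)^{1/2}$. On $[-1,1]$, $G''$ is bounded above and away from zero, $G'''$ is bounded, and $0\le G(y)-|y|\le\eta$. Put

$$B(\zeta)=G(\hat u+\zeta)-G(\hat u)-G'(\hat u)\zeta .$$

Constants $C$ and the symbols $O$ and $o$ may depend on $\eta$. They are uniform in the prior, its centre and the running times.

#### Preliminary results

Call an operator $\Pi h(x)=\int k_x(y)h(y)\,dP(y)$ *admissible* if, for a regular grid of $D\le Cn^{1-4\nu}$ cubes, $|k_x|\le CD$ and $k_x$ vanishes outside the cube containing $x$. Such an operator is bounded on $L_2(P)$ and on $L_\infty$, and $\int k_x^2dP\le CD$. The map $h\mapsto h_K$ is admissible.

**Proposition 5** *Let the data be augmented.*

*i. Let $\Pi$ be admissible and $\tilde\delta=\Pi\delta$. If $1\le i\le q$, $0\le l\le r$ and $i+l\ge2$, then $\mathrm{Cov}(u,\tilde\delta^i\delta^l)$ is negligible.*

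*ii. For $r<k\le q$, $c_k$ is negligible.*

**Proof.** *Step 1: Tilting the posterior.* Fix $x$ and $|z|\le n^\nu$. Let $E_z$ and $\mathrm{Cov}_z$ refer to the posterior reweighted by $\exp(z\tilde\delta(x))$.

With $b=n^{1-\nu}$, the auxiliary observation $Z=b\delta+\sqrt b\,W$ enters the posterior through the factor $\exp\{Z(\delta)-b\int\delta^2dP/2\}$. The reweighted posterior is therefore the ordinary posterior with $W$ replaced by $W+zk_x/\sqrt b$. This shift has norm at most

$$Cn^{\nu}(D/b)^{1/2}\le Cn^{-\nu/2}.$$

Its likelihood ratio $R$ thus satisfies $E[R\,1(R>2)]\le C\exp(-n^\nu/C)$. Hence the shift increases the expectation of a bounded nonnegative statistic to at most twice its value plus $O(n^{-2})$.

Apply this to $\mathrm{Cov}(u,\chi)^2$, for any bounded $\chi=\chi(\omega,x)$, and integrate in $x$. We obtain

$$\|\mathrm{Cov}_z(u,\chi)\|_*\le\sqrt2\,\|\mathrm{Cov}(u,\chi)\|_*+C/n. \tag{4.2}$$

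*Step 2: Extracting coefficients.* Let $\chi$ be $\tilde\delta$ or one of $\delta,\dots,\delta^r$. Then $|\chi|\le C\rho$. Also $\|\mathrm{Cov}(u,\chi)\|_*\le Ce_n$, because $\mathrm{Cov}(u,\tilde\delta)=\Pi c_1$. Since $dE_zu/dz=\mathrm{Cov}_z(u,\tilde\delta)$,

$$F(z):=E_{\mathcal D}\big[(u-\hat u)\chi e^{z\tilde\delta}\big]=E_{\mathcal D}\big[e^{z\tilde\delta}\big]\Big\{\mathrm{Cov}_z(u,\chi)+E_z\chi\int_0^z\mathrm{Cov}_y(u,\tilde\delta)\,dy\Big\}.$$

As $|z|\rho\le n^{-\nu}$, (4.2) and Minkowski's inequality give $\|F(z)\|_*\le Ce_n$ for all $|z|\le n^\nu$. On the other hand, expanding the exponential and using $q\nu\ge1$,

$$F(z)=\sum_{i=0}^q\frac{z^i}{i!}\mathrm{Cov}(u,\tilde\delta^i\chi)+O(1/n).$$

Evaluate this at $z=jn^\nu/q$, $j=0,\dots,q$, and invert the fixed Vandermonde matrix with nodes $j/q$. This yields

$$\|\mathrm{Cov}(u,\tilde\delta^i\chi)\|_*\le Cn^{-i\nu}e_n,\qquad1\le i\le q,$$

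which proves part i.

*Step 3: Using smoothness.* Let $\Pi$ be the Lebesgue-orthogonal projection on piecewise polynomials of degree at most $s_-$, on the grid with $\lfloor n^{(1-4\nu)/p}\rfloor^p$ cubes. It is admissible, and Taylor's formula gives $\|\delta-\tilde\delta\|_\infty\le Cn^{-(1-4\nu)s/p}$. For $r<k\le q$, the binomial formula and (4.1) give

$$\delta^k=\sum_{l=0}^r\binom kl\tilde\delta^{k-l}(\delta-\tilde\delta)^l+o(n^{-1/2})$$

uniformly. The sum is a linear combination of the products $\tilde\delta^{k-l}\delta^l$, $0\le l\le r$, to all of which part i applies. □

Running a source for a further time $h\le1$ increases $EG(\hat u)$ by

$$h\gamma+O(h^{3/2}), \tag{4.3}$$

where $\gamma$ is its *gain rate*. For a sampling source this holds with $\gamma=EB(\zeta)$, where $\zeta$ is the change in $\hat u$ caused by one more observation. For a Gaussian source, the likelihood ratio is $1+\sqrt hW(\theta)+O(h)$ in $L_6$, so Lemma 2 gives (4.3) with

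$$\gamma=\tfrac12E\big[G''(\hat u)\,\|\mathrm{Cov}(u,\theta)\|^2\big]. \tag{4.4}$$

In particular $\gamma_{\mathcal Z}\le C\|c_1\|_*^2$. Define

$$\Gamma(J)=\tfrac12E\Big[G''(\hat u)\int c^\top Jc\,dP\Big].$$

We consider two conditions on a source.

- $U(J)$: $\gamma\le\Gamma(J)+o(e_n^2)$ for augmented data.
- $L(J)$: $\gamma\ge\Gamma(J)-o(e_n^2)$ for augmented data, and $C\gamma\ge\gamma_{\mathcal Z}$ for all data.

**Proposition 6** *The sources of $\mathcal R(g)$, with $J=J_g$, and of $\mathcal W(J)$ satisfy $U(J)$. They satisfy $L(J)$ if $J$ is positive definite.*

**Proof.** *Regression.* Given $X=x$, the likelihood ratio of $Y-m_0(x)$ with respect to $g(\cdot|x)$ is $\ell=g(\cdot-\delta(x)|x)/g(\cdot|x)$. By Assumption E, $\|\ell-1\|_6\le C\rho$, $\|1/\ell\|_6\le C$, and

$$\mathrm{Cov}(u,\ell)=\sum_{k=1}^qc_k(x)S_k(\cdot|x)+O(1/n)\quad\text{in }L_6 .$$

Let $a=\sum_{r<k\le q}|c_k|+1/n$. Lemma 2 and the Cauchy–Schwarz inequality give

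$$|\gamma-\Gamma(J_g)|\le C\big(\rho\|c\|_*^2+\|c\|_*\|a\|_*+\|a\|_*^2\big).$$

For augmented data this is $o(e_n^2)$, by Proposition 5-ii. For any data,

$$c_1(X)=E[\zeta\,(Y-m_0(X))\,|\,\mathcal D,X].$$

As the conditional variance is bounded, $\|c_1\|_*^2\le CE\zeta^2\le C\gamma$.

*White noise.* Write $m-m_K=a_0+\delta-\delta_K$, where $a_0=m_0-(m_0)_K$ is nonrandom and tends to zero uniformly. For $2\le k\le r$, expand the $k$-th power into monomials $a_0^j\delta_K^i\delta^l$.

For augmented data, Proposition 5-i and the boundedness of $h\mapsto h_K$ show that each $\mathrm{Cov}(u,\delta_K^i\delta^l)$ has norm $O(e_n)$. The monomials with $j\ge1$ therefore have negligible covariance with $u$. So do those with $j=0$ and $i\ge1$, again by Proposition 5-i. Only $\delta^k$ remains. Hence $\mathrm{Cov}(u,\Psi_m)-c$ is negligible, and (4.4) gives $\gamma=\Gamma(J)+o(e_n^2)$.

For any data, the first coordinate of $\mathrm{Cov}(u,\Psi_m)$ is exactly $c_1$. So $\|c_1\|_*^2\le C\gamma$ when $J$ is positive definite. □

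In the next statement, $\mathcal A_N$ stands for $N$ observations from a sampling source, or for a Gaussian source run for a time $N$.

**Proposition 7** *Let $J$ be continuous and positive definite. Let $\mathcal A$ satisfy $L(J)$ and $\mathcal B$ satisfy $U(\lambda J)$. For every $\epsilon>0$ and $N\ge(1+\epsilon)\lambda n$, $v(\mathcal B_n)\le v(\mathcal A_N)+o(1)$ uniformly over local priors.*

**Proof.** Choose $\epsilon'>0$ with $(1+\epsilon')^3<1+\epsilon$, and put $\lambda'=(1+\epsilon')\lambda$. Since $\Gamma(J)\ge\|c\|_*^2/C$, for augmented data and large $n$,

$$\lambda'\gamma_{\mathcal A}-\gamma_{\mathcal B}\ge\epsilon'\lambda\Gamma(J)-o(\|c\|_*^2+1/n)\ge-\kappa_n/n,\qquad\kappa_n\to0. \tag{4.5}$$

Let $Q(a,b,z)=EG(\hat u)$ when $\mathcal A$, $\mathcal B$ and $\mathcal Z$ are run for times $a$, $b$ and $z$. Put $t=(1+\epsilon')n$, $z=n^{1-\nu}$ and $h=t/k$. Apply (4.3) to both sources at the state $(\lambda'jh,\,t-(j+1)h,\,z)$. By (4.5),

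$$Q\big(\lambda'(j+1)h,\,t-(j+1)h,\,z\big)-Q\big(\lambda'jh,\,t-jh,\,z\big)\ge-h\kappa_n/n-Ch^{3/2}.$$

Summing over $j=0,\dots,k-1$ and letting $k\to\infty$ gives

$$Q(0,t,z)\le Q(\lambda't,0,z)+o(1).$$

The same argument, based on $C\gamma_{\mathcal A}\ge\gamma_{\mathcal Z}$, removes the auxiliary source:

$$Q(\lambda't,0,z)\le Q(\lambda't+Cz,0,0).$$

With probability tending to one, a unit Poisson process has at least $n$ points by time $t$, and at most $N$ points by time $\lambda't+Cz$. Hence

$$v(\mathcal B_n)\le Q(0,t,z)+o(1),\qquad Q(\lambda't+Cz,0,0)\le v(\mathcal A_N)+\eta+o(1).$$

Since $\eta$ is arbitrary, the result follows. □

#### Main proof

**Proposition 8** *Let $J$ be continuous and positive definite. Let $\mathcal A$ be $\mathcal W(J)$, or a regression whose error laws have densities and uniformly bounded conditional variances. If $\mathcal A$ satisfies $L(J)$ and $\mathcal B$ satisfies $U(\lambda J)$ for all centres in $\mathcal F$, then $\mathcal A$ dominates $\mathcal B$ on $\mathcal F$ at cost $\lambda$.*

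**Proof.** Take any prior on $\mathcal F$. Split $\mathcal A_N$ into a preliminary part $\mathcal P$ of size $\lfloor\epsilon\lambda n/2\rfloor$ and a remainder $\mathcal A'$ of size at least $(1+\epsilon/2)\lambda n$.

Compute from $\mathcal P$ the estimator of Lemma 3. Among the regression functions charged by the prior, let $m_0$ be the closest to it in the uniform norm. Put $I=1(\|m-m_0\|_\infty\le\rho)$. Then $\Pr(I=0)\to0$ uniformly.

Conditionally on $\mathcal P$ and $I=1$, the prior is local. Proposition 7 therefore gives

$$v(\mathcal B_n)\le v(\mathcal P,I,\mathcal B_n)\le v(\mathcal P,I,\mathcal A')+\Pr(I=0)+o(1).$$

A statistician who does not observe $I$ can act as if $I=1$, and loses at most $2\Pr(I=0)$. Thus $v(\mathcal B_n)\le v(\mathcal A_N)+o(1)$ uniformly over priors, and Lemma 1 applies. □

By Proposition 6, both $\mathcal R(g)$ and $\mathcal W(J_g)$ satisfy $L(J_g)$ and $U(J_g)$. Theorem 1 follows from Proposition 8, applied in each direction. □

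### 4.2 Proof of Theorem 2

#### Part i

The experiment $\mathcal T(V)$ is a Gaussian source with scalar drift $T(m)/\sqrt V$. Taylor's formula and Proposition 5-ii show that, for augmented data, $\mathrm{Cov}(u,T(m))-\int d_{m_0}^\top c\,dP$ is negligible. For $m_0\in\mathcal F$, the Cauchy–Schwarz inequality gives

$$\Big(\int d_{m_0}^\top c\,dP\Big)^2\le V\int c^\top Jc\,dP .$$

By (4.4), $\mathcal T(V)$ satisfies $U(J)$. Propositions 6 and 8 conclude. □

#### Part ii: Some least favorable alternatives

We may assume $V_J(m_*)>0$. Put $a=J^{-1}d_{m_*}$. Let $\varphi$ be infinitely differentiable with compact support in $(0,1)^p$ and $0\le\varphi\le1$. Define

$$\Delta_\varphi=\sum_{k=1}^r\int\varphi^k\,dx\int a_k\,(d_{m_*})_k\,dP,\qquad v_\varphi=\sum_{k,l=1}^r\int\varphi^{k+l}\,dx\int a_ka_lJ_{kl}\,dP .$$

Both tend to $V_J(m_*)$ as $\varphi\uparrow1$, so we may assume $\Delta_\varphi>0$.

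Fix $M\ge1$. Divide $[0,1]^p$ into $D=\lceil(Mn)^{1/p}\rceil^p$ equal cubes $I_j$ with centres $x_j$, and let $\varphi_j$ be $\varphi$ transported to $I_j$. Put $h=\kappa D^{-s/p}$ and

$$m=m_*+h\sum_j\xi_j\varphi_j,\qquad\xi_j\in\{0,1/r,\dots,1\}.$$

For a small enough constant $\kappa\in(0,1]$, all these functions lie in $\mathcal F_n$.

Let $\mu_0$ be the uniform law on $\{0,1/r,\dots,1\}$. Let $\mu_j$ be the signed measure on this set with total mass zero and

$$\int(h\xi)^k\,d\mu_j(\xi)=k!\,\tau a_k(x_j)/\sqrt n,\qquad k=1,\dots,r .$$

Inverting a Vandermonde matrix shows that its total variation is at most $C\tau h^{-r}n^{-1/2}$. Because $rs\le p/2$, the sequence $h^{-r}n^{-1/2}$ is bounded. We can therefore fix $\tau>0$, depending on $M$ and $\varphi$ but not on $n$, such that each $\mu_0+\mu_j$ is a probability.

The $\xi_j$'s are independent, with law $\mu_0$ under $\pi_0$ and laws $\mu_0+\mu_j$ under $\pi_1$. For any smooth $F$ on $[0,1]$ with values in a Banach space, Taylor's formula gives

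$$\int F(h\xi)\,d\mu_j(\xi)=\frac\tau{\sqrt n}\Big\{\sum_{k=1}^ra_k(x_j)F^{(k)}(0)+O\big(h\sup\|F^{(r+1)}\|\big)\Big\}. \tag{4.6}$$

#### Part ii: Main proof

*Step 1: The functional.* $T(m)$ is a sum of $D$ independent terms, each with range $O(h/D)$. Its variance is thus $o(1/n)$ under both priors. By (4.6) and the continuity of $f$, $a$ and $d_{m_*}$,

$$\sqrt n\,\{E_{\pi_1}T(m)-E_{\pi_0}T(m)\}\to\tau\Delta_\varphi .$$

For any fixed weights on $\pi_0$ and $\pi_1$, a suitable test of the form (3.2) therefore attains in the limit the Bayes error for $\mathcal N(0,1)$ against $\mathcal N(\tau\Delta_\varphi/\sqrt V,1)$. By hypothesis, so does a test in $\mathcal A_{\lceil(1+\epsilon)n\rceil}$.

*Step 2: Passing to a product model.* Let $\mathcal L$ be the Gaussian source with drift $J^{1/2}(\delta^k/k!)_{k\le r}$, where $\delta=m-m_*$. Its gain rate is exactly $\Gamma(J)$, so it satisfies $L(J)$ at the centre $m_*$. Our priors are local, since $2\nu<s/p$.

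Fix $\lambda\in(1,2)$, and let $p_0,p_1$ be the two mixture densities in $\mathcal L_{\lambda n}$. Apply Step 1 with $1+\epsilon<\lambda$, and then Proposition 7 with $\mathcal L$ as the dominating source. For each $y>0$, the upper limit of $\int\min(p_0,yp_1)$ is at most the same quantity for the two normal laws. Now

$$4\sqrt{p_0p_1}=\int_0^\infty y^{-3/2}\min(p_0,yp_1)\,dy,\qquad\int\min(p_0,yp_1)\le\min(1,y).$$

The reverse Fatou lemma yields

$$\limsup_n\int\sqrt{p_0p_1}\le\exp\{-\tau^2\Delta_\varphi^2/(8V)\}. \tag{4.7}$$

*Step 3: The affinity.* Both mixtures are products over the cubes. On $I_j$, when $h\xi_j=t$, the standardized signal and the likelihood ratio with respect to pure noise are

$$\theta_j(t)=\sqrt{\lambda n}\,J^{1/2}\big((t\varphi_j)^k/k!\big)_{k\le r},\qquad\ell_j(t)=\exp\{W(\theta_j(t))-\|\theta_j(t)\|^2/2\}.$$

The polynomial $\theta_j$ has coefficients of norm $O(M^{-1/2})$. Hence the derivatives of $\ell_j$ are bounded in $L_4$ on $[0,1]$, and

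$$\ell_j^{(k)}(0)=W(\theta_j^{(k)}(0))+O(1/M)\quad\text{in }L_4,\qquad 1\le k\le r,$$

with constants free of $M$. Let $L_{0j}$ and $L_{1j}$ be the averages of $\ell_j(h\xi_j)$ under the two priors. By (4.6), in $L_4$,

$$L_{1j}-L_{0j}=\frac\tau{\sqrt n}\big\{W(b_j)+O(1/M)+O(h)\big\},\qquad b_j=\sum_ka_k(x_j)\theta_j^{(k)}(0).$$

Since $n^{-1}\sum_j\|b_j\|^2\to\lambda v_\varphi$ and $D/n\to M$, Minkowski's inequality gives

$$\limsup_n\sum_j\|L_{1j}-L_{0j}\|_2^2\le\tau^2\big(\sqrt{\lambda v_\varphi}+CM^{-1/2}\big)^2 .$$

Next, $(\sqrt{L_{0j}}+\sqrt{L_{1j}})^{-2}\le(1/L_{0j}+1/L_{1j})/8$. By Jensen's inequality, each reciprocal is at most an average of $1/\ell_j(h\xi)$, which is $1+O(h)$ in $L_2$. Therefore

$$A_j:=E\big(\sqrt{L_{1j}}-\sqrt{L_{0j}}\big)^2\le\tfrac14\|L_{1j}-L_{0j}\|_2^2+O(h/n),$$

and $A_j=O(1/n)$. As $\int\sqrt{p_0p_1}=\prod_j(1-A_j/2)$,

$$\liminf_n\int\sqrt{p_0p_1}\ge\exp\big\{-\tau^2(\sqrt{\lambda v_\varphi}+CM^{-1/2})^2/8\big\}.$$

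Comparing with (4.7), the constant $\tau$ cancels, and

$$\Delta_\varphi^2/V\le\big(\sqrt{\lambda v_\varphi}+CM^{-1/2}\big)^2 .$$

Let $M\to\infty$, $\lambda\downarrow1$ and $\varphi\uparrow1$. This gives $V\ge V_J(m_*)$. □

### 4.3 Proof of Theorem 3

If $\lambda J_{\mathcal A}\succeq J_{\mathcal B}$, then $J_{\mathcal A}$ is positive definite. By Proposition 6, $\mathcal A$ satisfies $L(J_{\mathcal A})$ and $\mathcal B$ satisfies $U(\lambda J_{\mathcal A})$. Proposition 8 gives domination.

Conversely, let $\mathcal A$ dominate $\mathcal B$ at cost $\lambda$. Put $J'=\lambda J_{\mathcal A}+\epsilon\,\mathrm{Id}$ with $\epsilon>0$. By Propositions 6 and 8, $\mathcal W(J')$ dominates $\mathcal A$ at cost $1/\lambda$. It therefore dominates $\mathcal B$ at cost one.

Take a continuous $b:[0,1]^p\to\mathbb R^r$ and $\psi(x,t)=\sum_kb_k(x)t^k/k!$, so that $d_0=b$. Let $V>V_{J_{\mathcal B}}(0)$. By continuity and Theorem 2-i, $\mathcal B$ dominates $\mathcal T(V)$ on a uniform-norm neighborhood of $0$ in $\mathcal C$. Hence so does $\mathcal W(J')$, and Theorem 2-ii gives $V\ge V_{J'}(0)$. Thus

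$$\int b^\top J_{\mathcal B}^{-1}b\,dP\ge\int b^\top(J')^{-1}b\,dP$$

for every continuous $b$. By continuity $J_{\mathcal B}^{-1}(x)\succeq J'(x)^{-1}$ for every $x$, that is, $J'(x)\succeq J_{\mathcal B}(x)$. Let $\epsilon\to0$. □

### 4.4 Proof of Theorem 4

First add to each response an independent $\mathcal N(0,\sigma^2(X)/n)$ variable. The errors then have densities, as Proposition 8 requires. They satisfy the same normal moment restrictions with $\sigma^2$ replaced by $(1+1/n)\sigma^2$, and their moments of order $3r$ remain bounded. Below, $S_k$ and $J$ are given by (2.1) with this variance. The replacement changes $\Gamma(J)$ by $o(e_n^2)$ only.

The inequality $C\gamma\ge\gamma_{\mathcal Z}$ holds as in Proposition 6, whose argument used only a bounded conditional variance.

**Part i.** For every real $w$, and $|\hat u+\zeta|\le1$,

$$B(\zeta)\ge G''(\hat u)(w\zeta-w^2/2)-C|w|^3. \tag{4.8}$$

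Indeed, if $|\zeta|\ge C_1|w|$ with $C_1$ large, strong convexity gives $B(\zeta)\ge G''(\hat u)|w\zeta|$. Otherwise, use $B(\zeta)\ge G''(\hat u)\zeta^2/2-C|\zeta|^3$ and $\zeta^2/2\ge w\zeta-w^2/2$.

Evaluate the scores at $Y-m_0(X)=\delta(X)+\varepsilon$. Since $\varepsilon$ has $r$ normal moments, $E[S_k|\omega,X]=J_{kk}\delta^k(X)/k!$ for $k\le r$. Hence

$$E[\zeta S_k|\mathcal D,X]=E[(u-\hat u)S_k|\mathcal D,X]=J_{kk}(X)c_k(X). \tag{4.9}$$

Take $w=\sum_{k\le r}c_k(X)S_k$, so that $E[w\zeta|\mathcal D,X]=c^\top Jc$. With $2r$ normal moments, $E[w^2|\mathcal D,X]=c^\top Jc+O(\rho|c|^2)$. The moment bound gives $E[|w|^3|\mathcal D,X]\le C|c|^3\le C\rho|c|^2$.

By (4.8), $\gamma\ge\Gamma(J)-C\rho\|c\|_*^2$. Thus $L(J_{\mathcal B})$ holds uniformly over priors on $m$ and the error law, and Proposition 8 applies.

**Part ii.** Let $g_0$ be the standard normal density. Choose an infinitely differentiable $w$ with compact support such that $\int y^kwg_0\,dy=0$ for $0\le k<2r$ and $\int y^{2r}wg_0\,dy=1$. This is possible because monomials are linearly independent on any interval.

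For small $t>0$, let $\varepsilon/\sigma(X)$ have density $g_t=g_0(1+tw)$. This error law belongs to $\mathcal E_{2r-1}$ and satisfies Assumption E. Integrating by parts $r$ times,

$$\frac d{dt}\int\frac{(g_t^{(r)})^2}{g_t}\bigg|_{t=0}=2\,r!\int wg_0-\int H_r^2wg_0=-1 .$$

For small $t$, the last diagonal entry of its information matrix is thus below the normal value. By Theorem 3, the regression with this known error law does not dominate $\mathcal B$ at cost one. Hence neither does $\mathcal R(\mathcal E_{2r-1})$.

**Part iii.** Identity (4.9) needs only $r$ normal moments. With the Cauchy–Schwarz inequality and the moment bound, it gives $\|c\|_*^2\le CE\zeta^2\le C\gamma$. Thus $L(J_{\mathcal B}/\lambda)$ holds for some finite $\lambda$, and Proposition 8 gives domination at cost $\lambda$. □

## Appendix A: Auxiliary results

**Lemma 1** *Let the laws of an experiment $\mathcal A$ have densities with respect to a common $\sigma$-finite measure. If $v(\mathcal B)\le v(\mathcal A)+2\kappa$ for every prior, then each test $t$ in $\mathcal B$ has a counterpart $t'$ in $\mathcal A$ with $\sup_\omega|E_\omega t-E_\omega t'|\le\kappa$.*

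**Proof.** The tests of $\mathcal A$ form a convex weak-star compact set, on which each map $t'\mapsto E_\omega t'$ is continuous. By the finite intersection property, it suffices to treat a finite parameter set.

If no counterpart exists, the separation theorem gives weights $w_\omega$ with $\sum|w_\omega|=1$ and

$$\sum_\omega w_\omega E_\omega t>\max_{t'}\sum_\omega w_\omega E_\omega t'+\kappa .$$

For the prior $|w_\omega|$ with label $u=\mathrm{sign}(w_\omega)$, this implies $v(\mathcal B)>v(\mathcal A)+2\kappa$, a contradiction. □

**Lemma 2** *Let a new observation, independent of $\mathcal D$ given $\omega$, have density $\ell=\ell_\omega$ with respect to a reference probability. Suppose that $\|\ell-1\|_6\le\kappa$ and $\|1/\ell\|_6\le C$ for every $\omega$, the norms being taken under that probability. Put $\xi=\mathrm{Cov}(u,\ell)$. Given $\mathcal D$, the expected increase in $G(\hat u)$ is*

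$$\tfrac12G''(\hat u)\|\xi\|_2^2+O(\kappa\|\xi\|_6^2).$$

**Proof.** The predictive density is $\bar\ell=E_{\mathcal D}\ell$, and $\hat u$ changes by $\xi/\bar\ell$. Since $\xi$ integrates to zero, the expected increase is the integral of $\bar\ell B(\xi/\bar\ell)$. By Taylor's formula,

$$\big|\bar\ell B(\xi/\bar\ell)-\tfrac12G''(\hat u)\xi^2\big|\le C\big(\xi^2|\bar\ell-1|/\bar\ell+|\xi|^3/\bar\ell^{\,2}\big).$$

Minkowski's and Jensen's inequalities give $\|\bar\ell-1\|_6\le\kappa$, $\|\xi\|_6\le2\kappa$ and $\|1/\bar\ell\|_6\le C$. Hölder's inequality concludes. □

**Lemma 3** *Let $\mathcal A$ be as in Proposition 8. From a part of $\mathcal A$ of size proportional to $n$, one can compute $\hat m$ such that $\Pr_\omega(\|\hat m-m\|_\infty>\rho/2)\to0$ uniformly in $\omega$.*

**Proof.** Use a grid of $k^p$ cubes, with $k=\lceil n^{1/(8p)}\rceil$. The $P$-average of $m$ on each cube $I$ has an unbiased estimator with variance $O(k^p/n)$. In regression, take the sample mean of $Y1(X\in I)/P(I)$. In (3.1), integrate $f1_I/P(I)$ against the first coordinate of $J^{-1/2}dZ$.

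By Chebyshev's inequality, all these errors are below $n^{-1/4}$ outside an event of probability $O(k^{2p}n^{-1/2})=o(1)$. The resulting histogram is then within $n^{-1/4}+Ck^{-\min(s,1)}$ of $m$, which is $o(\rho)$ by (4.1). □
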